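# Limits on the Synthesis of Supremal Actuator Attackers without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin et al. proved that an attackable discrete-event system has a finite-state supremal successful actuator attacker when both the supervisor and the attacker are normal. We study how much of this survives when some attackable events are hidden from the attacker.

If attackers are compared by their exact closed-loop languages, the existence of a supremal one remains decidable. If they are compared by their damaging strings with the hidden attackable events erased, it does not, even for a fully observing one-state supervisor. With one hidden attackable event, the existence of a best attacker is then undecidable, and all best attackers may be uncomputable. With two, existence is $\Sigma^1_1$-complete.

Finally, suppose that some attackable event is unobservable to the supervisor, and that damage is compared through the supervisor's observations. For a given $k$, it is decidable whether $k$ attackers jointly inflict all attainable damage. Whether finitely many do is decidable if the attacker misses at most one of the supervisor's observable events, and undecidable otherwise.

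## 1 Introduction

An actuator attacker overwrites the commands that a supervisor sends to a plant [2]. In the model of Lin, Thuijsman, Zhu, Ware, Su and Reniers [1], it also reads these commands, and it must not be detected before it has caused damage. They assume that the supervisor observes every controllable event and that the attacker observes every attackable event. Under these two *normality* assumptions, they show that every attackable system has a successful attacker that subsumes all others, and they construct it as a Moore automaton. They ask when supremal attackers can be synthesized without the assumptions.

Later work reduces attacker synthesis to supervisor synthesis [3], for which maximal solutions can be computed under partial observation [6], and treats unknown supervisors [4]. A maximal attacker need not subsume the others, however. Tai, Lin and Su retain attacker normality because infinitely many maximal solutions may otherwise arise [5, Remark III.1]. We know of no earlier result on deciding whether one attacker, or finitely many, can inflict all attainable damage in that case.

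Call an attackable event *hidden* if the attacker cannot observe it. We prove the following in the model of [1].

1. Without either normality assumption, it is decidable whether a supremal successful attacker exists. If one exists and the supervisor is normal, eight times the state bound of [1] suffices (Theorem 1).
2. Compare attackers by their damaging strings after erasing hidden events. Under the assumptions of [1] this erases nothing. A single hidden event makes the existence of a best attacker undecidable and can force every best attacker to be uncomputable. It also rules out any computable bound on the size of a finite-state best attacker. Two hidden events make existence $\Sigma^1_1$-complete. The supervisor in these constructions is normal and has one state (Theorem 3).
3. Compare damage through the supervisor's observations, and let some attackable event be unobservable to the supervisor. Whether $k$ attackers suffice is decidable (Theorem 2). Whether finitely many suffice is decidable exactly when the attacker misses at most one observable event (Theorem 4).

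The closest work to the third result concerns population control [7] and explorable automata [8]. There, finitely many tokens resolve nondeterminism while seeing the input, and it is decidable whether some finite number of tokens suffices. Our lower bound shows that this fails when the tokens cannot see the input.

Several ingredients are borrowed. The upper bounds use standard games on state estimates, as in [6]. Section 5.2 adapts the classical encoding of Post's correspondence problem by rational relations [9], whose infinitary version was studied by Finkel [10]. Periodic sets, used in Section 6.1, are also the source of an undecidability result in logic [11].

Sections 2 and 3 fix the notation and the model. Section 4 gives the synthesis procedures, Sections 5 and 6 give the lower bounds, and Section 7 discusses what remains open.

## 2 Preliminaries

Positions in words are numbered from 0. We write $\Sigma^0_1$ for the class of recursively enumerable problems. The class $\Sigma^1_1$ consists of the problems defined by an existential quantifier over functions followed by an arithmetical condition. We use four known facts.

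**(F1)** A tile system consists of a finite set $\Theta$, a tile $\theta_0\in\Theta$ and relations $R_h,R_v\subseteq\Theta^2$. A tiling of $\mathbb N^2$, or of a square $\{0,\dots,n-1\}^2$, is a map $\tau$ into $\Theta$ with $\tau(0,0)=\theta_0$ such that
$$(\tau(i,j),\tau(i,j+1))\in R_h,\qquad(\tau(i,j),\tau(i+1,j))\in R_v$$
wherever these are defined. Nonexistence of a tiling of $\mathbb N^2$ is $\Sigma^0_1$-complete [13]. By König's lemma, it is equivalent to nonexistence of a tiling of some square.

**(F2)** It is $\Sigma^1_1$-complete to decide whether a nondeterministic Turing machine, started on a blank tape, has a computation that enters its initial state infinitely often [12].

**(F3)** There is an infinite decidable binary tree with no computable infinite path (Kleene; see [14]).

**(F4)** A complete nondeterministic finite automaton (NFA) is *$k$-explorable* if $k$ runs can be built letter by letter, without look-ahead, so that after every word of its language at least one run is in an accepting state. It is decidable whether an NFA is $k$-explorable for some $k$ [8]. Several initial states can be accommodated by adding a fresh initial state and a dummy first letter.

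## 3 System Setup

### 3.1 Basic Ideas

An attacker that cannot see an attackable event may have to commit itself to one of several interchangeable ways of using it.

**Example 1.** The plant generates the prefixes of $(ua+au+uu)^+d$, and the damaging strings are $(ua+au)^+d$. The supervisor sees everything and disables only $d$. The attacker can attack $u$ and $d$ and observes only $d$. From the commands it learns only how many events have occurred.

Suppose an attacker generates two damaging strings of equal length. Then it enables $u$ at both positions of some block. It therefore also generates a string that contains the block $uu$ and ends in $d$, and is detected without causing damage.

Each of the $2^n$ damaging strings with $n$ blocks is generated by some successful attacker, so no finite family generates them all. Yet the attacker that enables $d$ always and $u$ at even positions generates $(ua)^+d$. Once $u$ is erased, it does all the damage that any attacker can do.

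We therefore consider both exact comparison and comparison after erasing events.

### 3.2 Formal Setup

The following model is that of [1]. The plant $G$ is a deterministic finite automaton over $\Sigma$ with state set $Q$. The supervisor controls $\Sigma_c$ and observes $\Sigma_o$ through the projection $P_o$. It is a map $V$ from observations to commands in
$$\Gamma=\{\gamma\subseteq\Sigma:\Sigma-\Sigma_c\subseteq\gamma\},$$
realized by a finite automaton with state set $X$. Its closed-loop language is $L(V/G)$. The damaging strings form a language $L_{dmg}\subseteq L(G)-L(V/G)$, recognized by a complete deterministic automaton with state set $Z$.

The attacker attacks $\Sigma_{c,A}\subseteq\Sigma_c$ and observes $\Sigma_{o,A}\subseteq\Sigma_o$. The hidden events are $\Sigma_h=\Sigma_{c,A}-\Sigma_{o,A}$. The supervisor is *normal* if $\Sigma_c\subseteq\Sigma_o$, and the attacker is *normal* if $\Sigma_h=\varnothing$. Unless qualified, "observable" refers to $\Sigma_o$.

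Put $V(w)=\mathsf{halt}$ for $w\notin P_o(L(V/G))$. If $P_o(s)=\sigma_1\cdots\sigma_n$, the *view* of $s$ is
$$(P_{o,A}(\sigma_1),V(\sigma_1))\cdots(P_{o,A}(\sigma_n),V(\sigma_1\cdots\sigma_n)),$$
where $P_{o,A}$ projects onto $\Sigma_{o,A}$. Views are words over a finite alphabet $\Lambda$.

An *attacker* is a map $A:\Lambda^*\to2^{\Sigma_{c,A}}$. Its values, called *decisions*, are irrelevant on impossible or halted views. It is *finite-state* if a Moore automaton realizes it.

We abbreviate the attacked language $L(V_A/G)$ to $L(A)$. It contains $\epsilon$. If $s$ has view $y$, then $s\sigma\in L(A)$ exactly when $s\in L(A)$, $s\sigma\in L(G)$, $V(P_o(s))\ne\mathsf{halt}$ and
$$\sigma\in(V(P_o(s))-\Sigma_{c,A})\cup A(y).$$

A string $s$ is *exposed* if $V(P_o(s))=\mathsf{halt}$ and no prefix of $s$ is damaging. An attacker is *covert* if it generates no exposed string. It is *successful* if it is covert and generates a damaging string. A successful attacker is *supremal* if its language contains that of every successful attacker.

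We add one notion to this model.

**Definition 1.** Fix a set $\Sigma_r\subseteq\Sigma$ of *recorded* events, with projection $\pi$. The *damage profile* of $A$ and the *attainable damage* are
$$D(A)=\pi(L(A)\cap L_{dmg}),\qquad D^*=\bigcup_{A\text{ successful}}D(A).$$
A successful attacker is *damage-supremal* if $D(A)=D^*$. The *cover number* is the least number of successful attackers whose profiles have union $D^*$, or $\infty$ if no finite family has this property.

A covert attacker that is not successful has an empty profile. We may therefore use covert attackers when computing $D^*$ and the cover number. A supremal attacker is damage-supremal for every $\Sigma_r$, so under the assumptions of [1] the cover number is at most 1.

## 4 Attack Synthesis without Normality

### 4.1 The Automaton of Safe Decisions

Let $L_{all}$ be the language generated when the attacker always enables all of $\Sigma_{c,A}$. A decision $e$ *permits* the events in $e\cup(\Sigma-\Sigma_{c,A})$. Thus $L(A)$ consists of the strings of $L_{all}$ in which each event is permitted by the decision in force.

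Construct a deterministic automaton for $L_{all}$ with state set $W$ and initial state $q_0$. Its states determine whether the string read is damaging and whether it is exposed. Each observable transition is labeled with the view letter that it produces.

In general, it suffices to track the plant, the supervisor, the damage automaton, an automaton for $P_o(L(V/G))$, and a bit recording past damage. A normal supervisor halts as soon as $L(V/G)$ is left [1, Lemma 1]. In that case $Q\times X\times Z$ and two terminal states suffice.

For $I\subseteq W$ and a decision $e$, let $\mathrm{cl}(I,e)$ be the set of states reachable from $I$ by permitted unobservable events. Let $\mathrm{nx}(I,e,l)$ be the set of successors of $\mathrm{cl}(I,e)$ under permitted transitions labeled $l$.

The *safe pairs* form the largest set of pairs $(I,e)$ such that:

- $\mathrm{cl}(I,e)$ contains no exposed state;
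- for every $l\in\Lambda$, some pair $(\mathrm{nx}(I,e,l),e')$ is safe.

Let $\mathcal K$ be the NFA whose states are the safe pairs, with all transitions $(I,e)\xrightarrow{l}(\mathrm{nx}(I,e,l),e')$ between them. Its initial states are the safe pairs with $I=\{q_0\}$. A pair is accepting if $\mathrm{cl}(I,e)$ contains a damaging state.

For an attacker $A$, put $I_\epsilon=\{q_0\}$ and $I_{yl}=\mathrm{nx}(I_y,A(y),l)$. By induction, $\mathrm{cl}(I_y,A(y))$ is the set of states reached by strings of $L(A)$ with view $y$. Hence $A$ is covert exactly when every $(I_y,A(y))$ is safe. In other words, covert attackers are exactly the ways of building a run of $\mathcal K$ without look-ahead.

**Lemma 1.** The language $D^*$ and the union $U$ of the languages of all successful attackers are effectively regular.

*Proof.* Since $\mathcal K$ is complete, every finite run extends to a covert attacker. Thus a string of $L_{all}$ is generated by a covert attacker exactly when some run of $\mathcal K$ on its view permits it. A product automaton checks this. Intersecting with $L_{dmg}$ and applying $\pi$ gives $D^*$.

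For membership in $U$, we require in addition an accepting run that agrees with the permitting run on the longest common prefix of their inputs. The automaton guesses the state at which this prefix ends. That state must be accepting, or must reach an accepting state by a word whose first letter differs from the next view letter, if there is one. These conditions can be computed in advance. ∎

### 4.2 Synthesis of the Supremal Attacker

**Theorem 1.** It is decidable whether a supremal successful attacker exists. If so, one with at most $2^{|W|+1}$ states can be computed. For a normal supervisor, this is at most $2^{|Q||X||Z|+3}$.

*Proof.* Let $A$ be supremal. For $y\in\Lambda^*$, let $A^y(y')=A(yy')$. Let $R_y$ be the set of pairs $(q,s)$ such that $q\in I_y$ and $A^y$ generates $s$ from $q$. The *type* of $y$ consists of $I_y$ and one bit, which says whether some pair in $R_y$ leads to a damaging state.

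Suppose that $y$ and $y'$ have the same type. Modify $A$ so that it follows $A^{y'}$ from the view $y$ onwards. The result is covert, because it reaches only states of $W$ that $A$ reaches. It is also successful. If the common bit is 1, it causes damage from $y$. If the bit is 0, no damaging string of $A$ uses a modified decision.

Supremality now gives $R_{y'}\subseteq R_y$. By symmetry, $R_y=R_{y'}$.

Choose a representative $y$ of each type. Define a Moore automaton on the types, starting at the type of $\epsilon$. At the type represented by $y$, it outputs $A(y)$ and moves on $l$ to the type of $yl$.

Started at this type, it generates from $I_y$ exactly the pairs in $R_y$. To see this, use induction on the number of observable events. The automaton and $A^y$ use the same decision up to and including the first observable event. If that event has label $l$, the induction hypothesis applies to the type of $yl$, whose representative has the same set of pairs as $yl$.

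The automaton therefore generates $L(A)$. To decide existence, enumerate the Moore automata of this size and test whether one is successful and generates $U$. These are tests on regular languages. ∎

### 4.3 Synthesis of a Given Number of Attackers

**Theorem 2.** Suppose that $\Sigma_o\subseteq\Sigma_r$. Given an instance and $k\ge1$, it is decidable whether the cover number is at most $k$. If it is, a covering family of at most $k$ finite-state attackers can be computed.

*Proof.* A *play* is a word $\mathbf e_0l_1\mathbf e_1\cdots l_n\mathbf e_n$, where each $\mathbf e_j$ is a $k$-tuple of decisions. Merge it with a string $s\in L_{all}$ of view $l_1\cdots l_n$ by putting $\mathbf e_0$ first and inserting $l_j\mathbf e_j$ after the $j$th observable event. Component $i$ *permits* the merged word if every plant event is permitted by entry $i$ of the nearest tuple to its left.

The following sets of merged words are effectively regular:

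- $E$, where $s$ is exposed and some component permits the word;
- $C$, where $s$ is damaging and some component permits the word;
- $N$, where $\pi(s)\in D^*$.

Extend $\pi$ so that it keeps the inserted symbols. Since $\Sigma_o\subseteq\Sigma_r$, strings with the same image under $\pi$ have the same view. Moreover, the image of a merged word determines, and is determined by, the play together with $\pi(s)$.

Call a play *bad* if it is obtained by erasing the plant events from a word of $E\cup(\pi(N)-\pi(C))$. A $k$-tuple of attackers produces no bad play exactly when all its members are covert and their profiles cover $D^*$.

The bad plays form a regular language, so avoiding them is a safety game on a finite deterministic automaton. Such a game is decidable, and a finite-state winning strategy can be computed whenever a winning strategy exists. ∎

## 5 Undecidability for Damage-Supremal Attackers

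We now erase a hidden event that the supervisor observes. Throughout this section,
$$\Sigma=\Sigma_o=\{a,b,d\}\cup\Sigma_h,\qquad \Sigma_c=\Sigma_{c,A}=\{d\}\cup\Sigma_h,\qquad \Sigma_{o,A}=\{d\},\qquad \Sigma_r=\{a,b,d\},\tag{1}$$
where $\Sigma_h$ is $\{u\}$ or $\{u,v\}$. The supervisor has one state and always issues $\Sigma-\{d\}$. Attacker normality is the only assumption of [1] that fails.

By *time* we mean the number of observable events executed so far. Until the system halts, the view reveals only the time. We write $A_n$ for the decision of $A$ at time $n$.

### 5.1 From Transducers to Plants

A *transducer* $\mathcal T$ is an NFA whose transitions each read one letter and write a word over $\{a,b\}$. We assume that it has an accepting path. It is *non-erasing* if no transition writes $\epsilon$.

For an infinite input $x$, let $\mathcal T(x)$ be the set of outputs of accepting paths that read a prefix of $x$. Call $x$ *full* if $\mathcal T(x)=\bigcup_{x'}\mathcal T(x')$.

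**Lemma 2.** From $\mathcal T$ one can compute an instance of the form (1), with $\Sigma_h=\{u\}$ if $\mathcal T$ is non-erasing, and maps $A\mapsto x_A$ and $x\mapsto A[x]$ such that:

1. if $A$ is covert, then $D(A)\subseteq\mathcal T(x_A)d$;
2. $A[x]$ is covert and $D(A[x])=\mathcal T(x)d$;
3. both maps preserve computability, finite-state attackers give ultimately periodic inputs, and ultimately periodic inputs give finite-state attackers.

Consequently, a damage-supremal attacker exists exactly when a full input exists. The same holds for computable attackers and computable inputs, and for finite-state attackers and ultimately periodic inputs.

*Proof.* Let the input alphabet be $\{0,\dots,m-1\}$. Let $r$ bound the output lengths of the transitions, and put $\rho=m+r$.

Consider a transition that reads $i$. If its output is nonempty, write it as $cw$ with $c\in\{a,b\}$. Otherwise put $c=v$ and $w=\epsilon$. Encode the transition by the block
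$$u^i\,c\,u^{m-1-i}\;w\,u^{r-|w|}.$$
This block has length $\rho$, and exactly one of its first $m$ events differs from $u$.

Let $L_{dmg}$ consist of the encodings of accepting paths, each followed by $d$. A *trap* is obtained from a damaging string by changing the displayed event $c$ to $u$ in one block. No trap is damaging. Let $G$ generate all prefixes of damaging strings and of traps. These languages are effectively regular.

The language $L(V/G)$ consists of the $d$-free strings of $L(G)$. Hence the exposed strings of $L(G)$ are exactly the traps.

Define $x_A(t)$ as the least $i<m$ with $u\notin A_{\rho t+i}$, or as 0 if there is none. Suppose that a covert $A$ generates a damaging string whose block $t$ reads $i$. Then $u\in A_{\rho t+j}$ for all $j<m$ with $j\ne i$. If also $u\in A_{\rho t+i}$, then $A$ generates a trap, since changing $c$ to $u$ changes no event's time. Thus $i=x_A(t)$. This proves statement 1.

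Let $A[x]$ enable every attackable event at all times, except that it disables $u$ at the times $\rho t+x(t)$. It generates no trap. It generates a damaging string exactly when each block $t$ reads $x(t)$. This proves statement 2.

Statement 3 follows from the definitions, because a Moore automaton fed a constant letter has an ultimately periodic output.

Statements 1 and 2 give $D^*=\bigcup_x\mathcal T(x)d\ne\varnothing$. Hence $x_A$ is full when $A$ is damage-supremal, and $A[x]$ is damage-supremal when $x$ is full. ∎

### 5.2 From Queue Machines to Transducers

A *queue machine* has finitely many control states, an initial state and a nonempty initial queue. Each rule changes the control state, removes a specified letter from the front of the queue, and appends a specified nonempty word. The queue never becomes empty. We identify a run with its sequence of rules.

We use the standard simulation of a Turing machine by a queue machine. The queue holds the configuration and an end marker, apart from a bounded window kept in the control state. Each rotation of the queue performs one step and adds one blank cell. The simulation blocks when the Turing machine halts, and it is deterministic if that machine is.

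**Lemma 3.** From a queue machine $M$ one can compute a non-erasing transducer whose full inputs are exactly the infinite runs of $M$. Given also a nonempty set of marked rules, one can compute a transducer whose full inputs are exactly the runs that use marked rules infinitely often.

*Proof.* Encode the queue letters by distinct words of a common positive length over $\{a,b\}$. For a rule $\delta$, let $g(\delta)$ encode the removed letter and let $h(\delta)$ encode the appended word. Extend $g$ and $h$ to morphisms, and let $h_0$ encode the initial queue. By adding rules at an unreachable state and choosing the code suitably, we may assume that some $g(\delta)$ begins with $a$ and another with $b$.

Call a sequence of rules a *path* if its control states match and it starts at the initial state. After $n$ valid steps, the queue consists of the initial and appended letters with the first $n$ removed. By induction, an infinite sequence $x$ is a run exactly when
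$$x\text{ is a path}\quad\text{and}\quad g(x)=h_0h(x).\tag{2}$$

Let $F(x)$ be the set of words $z\in\{a,b\}^+$ that satisfy at least one of the following:

- (i) $z$ is not a prefix of $g(x)$;
- (ii) $z$ is a prefix of $h_0h(x')$ for some nonempty prefix $x'$ of $x$ that is a path.

There is a non-erasing transducer with $\mathcal T(x)=aF(x)$. It has two branches, and in both the leading $a$ is attached to the first output.

The first branch writes $g(\delta)$ for each rule $\delta$ that it reads. At some step it instead writes a proper prefix of $g(\delta)$ followed by the wrong next letter. It then enters an accepting state, in which it writes one arbitrary letter per step.

The second branch checks the control states and writes $h(\delta)$, preceded by $h_0$ at the first step. At any step it may instead write a nonempty prefix of that word and stop in an accepting state.

By the assumption on $g$, every nonempty word satisfies (i) for some input. So $x$ is full exactly when $F(x)=\{a,b\}^+$, that is, when every nonempty prefix of $g(x)$ satisfies (ii). These prefixes are arbitrarily long, so this is equivalent to (2).

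For the second statement, add a third branch. It writes $b$ on marked rules and $\epsilon$ on the others, and it accepts once it has read a marked rule. Over all inputs it produces $b^+$, which is disjoint from the outputs of the first two branches. On a single input $x$, it produces all of $b^+$ exactly when $x$ contains infinitely many marked rules. ∎

**Theorem 3.** Consider instances of the form (1) with the one-state supervisor above. For $\Sigma_h=\{u\}$:

1. It is undecidable whether a damage-supremal attacker exists.
2. Some instance has a damage-supremal attacker but no computable one.
3. The existence of a finite-state damage-supremal attacker is $\Sigma^0_1$-complete. Hardness holds even among instances that have a computable damage-supremal attacker. When a finite-state one exists, its least number of states has no computable bound in the size of the instance.

For $\Sigma_h=\{u,v\}$:

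4. The existence of a damage-supremal attacker is $\Sigma^1_1$-complete.

*Proof.* In each case we apply Lemmas 3 and 2 to a suitable queue machine.

For statement 1, simulate a deterministic Turing machine. An infinite run exists exactly when that machine does not halt.

For statement 2, simulate a machine that guesses one bit after another and halts when the guessed word leaves the tree of (F3). Infinite runs exist, and each of them computes an infinite path of the tree.

For statement 3, simulate a deterministic Turing machine, but after it halts, keep rotating the queue without adding blanks. There is exactly one infinite run, and it is computable. If the Turing machine halts, the run is ultimately periodic. Otherwise, the distances between successive removals of the end marker are unbounded, so it is not. This proves hardness.

By Lemma 1, we can decide whether a given Moore automaton is damage-supremal. This gives membership in $\Sigma^0_1$. It also shows that a computable state bound would make the problem decidable.

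For statement 4, simulate a nondeterministic Turing machine and mark the rules that perform a step from its initial state. Hardness follows from (F2). For membership, $D^*$ is effectively regular, so "$A$ is successful and $D^*\subseteq D(A)$" is an arithmetical condition on $A$. ∎

## 6 Finite Families of Attackers

When $\Sigma_r=\Sigma_o$, Theorem 2 handles every given number of attackers. We now show that it may still be impossible to decide whether any finite number suffices.

### 6.1 Checking a Tiling without Seeing It

Fix a tile system. Let $B$ consist of two symbols $\natural$ and $\#$, the tiles, and an underlined copy of each tile. A *scenario* is a word
$$\natural^j\,\#\,r_0\,\#\,r_1\,\#\cdots\#\,r_{p-1}\,\#\qquad(j\ge0,\ p\ge1)$$
with the following properties:

- each *row* $r_i$ is a word of tiles, exactly one of which is underlined;
- adjacent tiles in a row satisfy $R_h$;
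- $r_0$ begins with $\theta_0$.

Underlining is ignored when tiles are compared. Rows may have different lengths.

In each row, a sequence $x\in\{0,1\}^{\mathbb N}$ *selects* the first tile whose position $t$ in the scenario has $x(t)=1$, if there is such a tile. The sequence *catches* the scenario if at least one of the following holds:

- **(C1)** $x$ is not constant on the positions of $\#$.
- **(C2)** $x$ selects tiles in two consecutive rows, and these tiles violate $R_v$.
- **(C3)** $x$ selects some tile, but no underlined tile.

A finite automaton that reads a word together with the corresponding prefix of $x$ can check that the word is a scenario and that $x$ catches it. By (C1), every scenario is caught by some sequence.

**Lemma 4.** Finitely many sequences suffice to catch all scenarios if and only if $\mathbb N^2$ has no tiling.

*Proof.* Suppose that the $n\times n$ square has no tiling. For each residue $j$ modulo $n+1$, let $x_j(t)=1$ exactly when $t\equiv j$. Assume that some scenario is caught by none of these sequences, and let $s_0$ be the position of its first $\#$.

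Since (C1) fails for $x_{s_0}$, all positions of $\#$ are congruent to $s_0$. Every row therefore has at least $n$ tiles. For $0\le c<n$, the sequence $x_{s_0+1+c}$ selects column $c$ in every row.

Since (C2) fails, the first $n$ columns satisfy $R_v$. Since (C3) fails, each of them contains an underlined tile. Each row has only one underlined tile, so there are at least $n$ rows. The first $n$ rows and columns now tile the square, a contradiction.

Conversely, let $\tau$ tile $\mathbb N^2$, and let $x_1,\dots,x_k$ be arbitrary sequences. Choose a maximal set $J\subseteq\{1,\dots,k\}$ such that the sequences $x_j$ with $j\in J$ vanish simultaneously on arbitrarily long intervals. The empty set has this property, so $J$ exists. Call an interval *quiet* if all these sequences vanish on it.

By maximality, there is $n\ge1$ such that every $x_j$ with $j\notin J$ takes the value 1 in every quiet interval of length $n$.

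Cut a sufficiently long quiet interval into blocks of length $n+1$. By the pigeonhole principle, $(x_1,\dots,x_k)$ shows the same pattern on some $n+1$ blocks. Let these blocks begin at $s_0<\dots<s_n$.

Form a scenario that begins with $\natural^{s_0}$ and has $\#$ at $s_0,\dots,s_n$. For $i<n$, fill the positions between $s_i$ and $s_{i+1}$ with $\tau(i,0),\tau(i,1),\dots$, and underline $\tau(i,i)$. This is possible because every row has at least $n$ positions.

The chosen blocks begin with the same values, so (C1) fails for every $x_j$. If $j\in J$, then $x_j$ selects nothing, so (C2) and (C3) fail as well. If $j\notin J$, then $x_j$ selects the same column $c_j<n$ in every row. Thus (C2) fails because $\tau$ is a tiling, and (C3) fails because $\tau(c_j,c_j)$ is underlined. No $x_j$ catches this scenario. ∎

### 6.2 The Decidability Boundary

**Theorem 4.** Fix an alphabet and control and attack constraints with $\Sigma_{c,A}\not\subseteq\Sigma_o$, and let $\Sigma_r=\Sigma_o$.

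1. If $|\Sigma_o-\Sigma_{o,A}|\le1$, it is decidable whether the cover number is finite.
2. Otherwise this problem is $\Sigma^0_1$-complete, even for a one-state supervisor. No computable function of the size of the instance bounds the finite cover numbers.

*Proof.* In case 1, distinct observations have distinct views. Under this identification, $D^*$ is the language of $\mathcal K$. For a covert $A$, the profile $D(A)$ is the set of words on which its run is accepting. Hence the cover number is at most $k$ exactly when $\mathcal K$ is $k$-explorable, and (F4) applies.

In case 2, membership in $\Sigma^0_1$ follows from Theorem 2. For hardness we reduce from (F1).

*The instance.* Choose $u\in\Sigma_{c,A}-\Sigma_o$ and distinct $a,b\in\Sigma_o-\Sigma_{o,A}$. The plant uses only these three events. The supervisor always issues $\Sigma-\{u\}$. As in Section 5, the attacker knows only the time, and we write $A_n$ for its decision at time $n$.

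Choose an injective code $\kappa:B\to\{a,b\}^m$ with $m\ge1$, and put $\rho=m+1$. Each $\beta\in B$ has four *rounds*:

| idle | 0-round | 1-round | double |
|---|---|---|---|
| $a\,\kappa(\beta)$ | $ua\,\kappa(\beta)$ | $au\,\kappa(\beta)$ | $uau\,\kappa(\beta)$ |

All four have the same observation, of length $\rho$. If round $t$ is an $i$-round, it executes $u$ at time $\rho t+i$. If it is a double round, it executes $u$ at both $\rho t$ and $\rho t+1$.

For every scenario $z=\beta_0\cdots\beta_{n-1}$ and every $x$ that catches it, put the following string in $L_{dmg}$: the $x(t)$-rounds for $\beta_t$, for $t=0,\dots,n-1$, followed by $b$. Its observation is
$$\hat z=a\kappa(\beta_0)\cdots a\kappa(\beta_{n-1})\,b,$$
which determines $z$.

A *trap* is obtained from a damaging string by replacing one round with the double round for the same letter. Traps are not damaging. Let $G$ generate all prefixes of sequences of rounds, together with the damaging strings and the traps. These languages are effectively regular.

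The language $L(V/G)$ consists of the prefixes of sequences of idle rounds. Thus the supervisor halts exactly on the final $b$ of a damaging string or a trap. In particular, $L_{dmg}\cap L(V/G)=\varnothing$, and the exposed strings of $L(G)$ are exactly the traps.

*From attackers to sequences.* Let $A$ be covert, and put $x_A(t)=1$ exactly when $u\in A_{\rho t+1}$. Suppose that $A$ generates the damaging string built from $x$ and $z$. Then $u\in A_{\rho t+x(t)}$ for each $t<|z|$.

The attacker cannot also enable $u$ at time $\rho t+1-x(t)$. Inserting that occurrence would leave all other events at the same times and would produce a trap. Hence $x_A$ and $x$ agree on the first $|z|$ positions, and
$$D(A)\subseteq\{\hat z:x_A\text{ catches }z\}.$$

*From sequences to attackers.* Given $x$, enable $u$ exactly at the times $\rho t+x(t)$, and always enable the other attackable events. This attacker generates no double round, so it is covert. Its profile is exactly $\{\hat z:x\text{ catches }z\}$.

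Every scenario is caught by some sequence. The cover number is therefore the least number of sequences that catch all scenarios. By Lemma 4, it is finite exactly when $\mathbb N^2$ has no tiling.

Finally, a computable bound on the finite cover numbers would make finiteness decidable by Theorem 2. ∎

**Remark 1.** The supervisor in Theorem 4 is not normal. Finiteness of the cover number is also undecidable for the normal supervisor and recorded events of (1), with $\Sigma_h=\{u\}$. Apply Lemma 2 to the transducer that reads $x(t)$, writes $\kappa(\beta_t)$ for a guessed $\beta_t$, and accepts when $x$ catches the guessed scenario. Then use Lemma 4.

## 7 Discussions and Conclusions

The supremality theorem of [1] provides an attacker that is best under every projection of the damage and is realized by a subset construction. Without normality, one part of this persists. If some attacker has the greatest exact language, this can be decided and a finite-state one can be built.

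If instead the attacker need only match all damage up to hidden events, a single hidden event rules out a decision procedure, a computable state bound, and even a guarantee of computable solutions. Allowing a finite family of attackers does not restore decidability.

All our undecidability results erase hidden events when comparing damage. Theorems 1 and 2 show that some erasure is necessary for a single attacker or a given number of attackers. For exact damaging strings, where $\Sigma_r=\Sigma$, Example 1 shows that the cover number can be infinite. We leave open whether its finiteness is decidable in that case.
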